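\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonovershooting Finite-Time Stabilizers:\\ A Short Proof and a Correction of the Upgrade Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable linear plant and under a Metzler condition, a theorem of Polyakov and Krstic converts a linear stabilizer preserving a simplicial cone into a finite-time stabilizer preserving a homogeneous cone. A short self-contained proof is given, with one necessary correction. The interval of homogeneity degrees for which invariance was asserted is shown to be too large in general. It is replaced by a necessary and sufficient condition and by an explicit sufficient interval. All other assertions are proved as stated, under the original hypotheses.
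\end{abstract}

\section{Introduction}

In nonovershooting control \cite{KB}, the state has to approach a set-point on the boundary of a safe set without leaving this set. A linear feedback achieves this when the closed loop is a positive system \cite{FR} in suitable coordinates, but the set-point is then reached only asymptotically. Asymptotically stable homogeneous systems of negative degree converge in finite time \cite{BB}. Polyakov and Krstic combined the two properties by ``upgrading'' a linear nonovershooting feedback to a homogeneous one, first for the integrator chain \cite{PK1} and then for multi-input plants. The latter result, \cite[Theorem 5.1]{PK2}, is the subject of this paper.\footnote{Statement numbers and the correction refer to the arXiv text of \cite{PK2}. No other version has been examined.}

Its original proof rests on a theory of homogeneous systems on cones. Nagumo's theorem is reduced to the unit sphere by a scaling law for Bouligand tangent cones. The invariant set is then straightened by a homeomorphism of $\R^n$, and Euler's identity for homogeneous vector fields leads to a Metzler test \cite[Lemma 4.1, Corollaries 4.2--4.4]{PK2}. The properties of the dilation generator are imported from \cite{ZPEP,NEPPF}, and the gradient of the homogeneous norm and the transformed dynamics from \cite{P}.

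None of these results is assumed below. Besides linear algebra and the basic theory of differential equations, the proof needs Lyapunov's matrix inequality, the implicit function theorem and Gronwall's lemma. It is built on the fact that the upgraded closed loop is the homogeneous extension of the linear one from the unit sphere. One differentiation then gives a radial equation, which yields finite-time stability, and an angular equation, which yields invariance. A single identity between quadratic forms gives both the feasibility of the matrix inequalities and an interval of safe degrees. The degree $-1$, at which the feedback may be discontinuous and the corollaries just quoted do not apply, is covered as well.

\emph{One assertion of \cite[Theorem 5.1]{PK2} is false as printed.} Invariance is claimed there for the degrees $\mu\in[-1,0)\cap[-1/\tau,0)$, where $\tau$ is the parameter of the Metzler condition. A double integrator shows that no bound depending on $\tau$ alone can be valid. We prove the assertion with $\tau$ replaced by an explicit constant $\kappa$. We also prove an exact criterion, so every case in which the printed conclusion is true is accounted for. The converse Lyapunov theorem and the robustness results of \cite{PK2} are not considered here.

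Several ingredients are known. The angular equation was derived for the integrator chain and $\mu=-1$ in \cite[eq.~(59)]{PK1}, where homogeneous polar coordinates are also discussed. This is the closest earlier argument; it relies on the explicit form of the plant and needs no restriction on the degree. The left eigenvector argument in Step 1 is used in \cite[proof of Theorem 6]{LPE} to exclude the eigenvalue $1$, and we observe that it locates the whole spectrum. The commutation relations in Step 3 are those of \cite{ZPEP,PK2}. For continuous closed loops, the exact criterion is an instance of \cite[Corollary 4.3]{PK2}; we obtain it directly by the classical estimate of the negative part of a solution. What this paper adds is the short complete proof for general plants, the corrected interval and the counterexample.

Section \ref{sec:problem} lists the hypotheses and Section \ref{sec:polar} introduces the coordinates. The theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:example} contains the counterexample.

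\medskip
\textit{Notation.} Inequalities between vectors are componentwise and $|\cdot|$ is the Euclidean norm; $w^{+}=\max(w,0)$ and $w^{-}=\max(-w,0)$ componentwise; $P\succ0$ and $P\prec0$ denote positive and negative definiteness of a symmetric matrix; for a given $P\succ0$ we put $\ip{x}{y}=x^{\top}Py$, $\|x\|=\ip{x}{x}^{1/2}$ and $S=\{z\in\R^n:\|z\|=1\}$; a matrix is Metzler if it has no negative entry off the diagonal; $G$ is anti-Hurwitz if $-G$ is Hurwitz.

\section{Problem Statement}\label{sec:problem}

The data are a plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
a gain $K\in\R^{m\times n}$ and an invertible matrix $H\in\R^{n\times n}$ with rows $h_1^{\top},\dots,h_n^{\top}$. The closed-loop matrix, the linear cone and its faces are denoted by
\[
F=A+BK,\qquad \C=\{x\in\R^n:Hx\ge0\},\qquad \C_i=\{x\in\C:h_i^{\top}x=0\}.
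\]
The following hypotheses are exactly those of \cite[Theorem 5.1]{PK2}.

\begin{assumption}\label{as}
The pair $\{A,B\}$ is controllable, $F$ is Hurwitz, and $\C$ is positively invariant for $\dot x=Fx$. The matrices $G_0\in\R^{n\times n}$, $Y_0\in\R^{m\times n}$ and the number $\tau>0$ satisfy
\begin{gather}
AG_0+BY_0=G_0A+A,\qquad G_0B=0,\label{eq:G0}\\
H(\tau F-G_0)H^{-1}\ \text{ is Metzler}.\label{eq:Metzler}
\end{gather}
\end{assumption}

For $\mu\in[-1,0)$ put $G_{\dn}=I_n+\mu G_0$ and $\dn(s)=e^{sG_{\dn}}$, $s\in\R$. We call the pair $(\mu,P)$ \emph{admissible} if
\begin{gather}
P\succ0,\qquad PF+F^{\top}P\prec0,\label{eq:Lyap}\\
PG_{\dn}+G_{\dn}^{\top}P\succ0.\label{eq:mono}
\end{gather}

A vector field $f$ is \emph{$\dn$-homogeneous of degree $\mu$} if $f(\dn(s)x)=e^{\mu s}\dn(s)f(x)$ for all $s$ and $x$. A system is \emph{finite-time stable on $\R^n$} if the origin is Lyapunov stable and every solution vanishes after a time that is a locally bounded function of the initial state. If the field is discontinuous at the origin, solutions are taken in the sense of Filippov \cite{F}.

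The task is to replace $u=Kx$ by a feedback that makes \eqref{eq:plant} homogeneous and finite-time stable, and to decide when it keeps the set
\begin{equation}\label{eq:Omega}
\Omega=\{0\}\cup\{\dn(s)z:\ s\in\R,\ z\in\C\cap S\}
\end{equation}
positively invariant.

\section{Homogeneous Polar Coordinates in $\R^n$}\label{sec:polar}

Only one standard fact about dilations (see, e.g., \cite{P}) is needed, and we include its proof.

\begin{lemma}\label{lem:polar}
Let $P\succ0$ satisfy \eqref{eq:mono}, and let $0<\alpha\le\beta$ be the extreme values of $\ip{z}{G_{\dn}z}$ on $S$. Every $x\ne0$ has a unique representation
\[
x=\dn(s)z,\qquad s\in\R,\quad z\in S.
\]
The pair $(s,z)$ depends smoothly on $x$, and $\|x\|$ lies between $e^{\alpha s}$ and $e^{\beta s}$.
\end{lemma}

\begin{proof}
The derivative of $\sigma\mapsto\ln\|\dn(\sigma)x\|$ is $\ip{y}{G_{\dn}y}/\|y\|^2\in[\alpha,\beta]$, where $y=\dn(\sigma)x$. Hence this function has exactly one zero $\sigma=-s$, which is smooth in $x$ by the implicit function theorem. Integration from $-s$ to $0$ gives the bounds.
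\end{proof}

The \emph{canonical homogeneous norm} is $\|x\|_{\dn}=e^{s}$, with $\|0\|_{\dn}=0$. By the lemma it is continuous, positive definite and radially unbounded. Since $z=\dn(-\ln\|x\|_{\dn})x$, the set \eqref{eq:Omega} is the homogeneous cone denoted by $\Omega_{\rm lin}$ in \cite{PK2}.

\section{Nonovershooting Homogeneous Upgrade}\label{sec:main}

For a solution $P$ of \eqref{eq:Lyap}, let
\begin{equation}\label{eq:kappa}
\kappa=\max_{z\in S}\ \ip{z}{(G_0-\tau F)z}
\end{equation}
be the logarithmic norm of $G_0-\tau F$. Taking $z$ in the range of $B$, where $G_0z=0$, shows that $\kappa>0$. For an admissible pair, let
\[
\gamma(z)=-\frac{\ip{z}{Fz}}{\ip{z}{G_{\dn}z}}>0\quad(z\neq0),\qquad \gamma_{\min}=\min_S\gamma,\qquad \gamma_{\max}=\max_S\gamma .
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold. Then
\begin{itemize}
\item[1)] $G_0-I_n$ is invertible, and $G_{\dn}$ is anti-Hurwitz for every $\mu\in[-1,0)$;
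\item[2)] the inequalities \eqref{eq:Lyap} are feasible, and for each solution $P$ the pair $(\mu,P)$ is admissible whenever $\mu\in[-1,0)\cap[-1/\kappa,0)$.
\end{itemize}
Moreover, for every admissible pair $(\mu,P)$:
\begin{itemize}
\item[3)] the feedback given by $u(0)=0$ and
\begin{equation}\label{eq:u}
u(x)=K_0x+\|x\|_{\dn}^{1+\mu}(K-K_0)\dn(-\ln\|x\|_{\dn})x,\qquad K_0=Y_0(G_0-I_n)^{-1},
\end{equation}
is smooth on $\R^n\setminus\{0\}$ and locally bounded on $\R^n$, and it is continuous at $0$ if $\mu>-1$;
\item[4)] the system \eqref{eq:plant}, \eqref{eq:u} is $\dn$-homogeneous of degree $\mu$ and finite-time stable on $\R^n$, with settling time at most $\|x(0)\|_{\dn}^{-\mu}/(|\mu|\gamma_{\min})$;
\item[5)] the cone $\Omega$ is positively invariant for this system if and only if
\begin{equation}\label{eq:face}
h_i^{\top}\big(F+\mu\gamma(z)G_0\big)z\ge0\qquad\text{for all } z\in\C_i\cap S,\quad i=1,\dots,n.
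\end{equation}
This is the case whenever $\mu\ge-1/\kappa$ or, equivalently, $|\mu|\tau\gamma_{\max}\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the spectrum.} Let $\xi G_0=\lambda\xi$ for a complex row vector $\xi\neq0$ and some $\lambda\ne0$. Multiplying \eqref{eq:G0} by $\xi$ gives
\[
\xi B=0,\qquad (\xi A)G_0=(\lambda+1)\,\xi A .
\]
Here $\xi A\ne0$, since otherwise $\xi$ would annihilate $B,AB,A^2B,\dots$. So $\lambda+1$ is an eigenvalue whenever $\lambda$ is a nonzero eigenvalue. The spectrum is finite, hence it consists of nonpositive integers. Thus $G_0-I_n$ is invertible, and the eigenvalues $1+\mu\lambda$ of $G_{\dn}$ are at least $1$. This proves 1).

\medskip
\emph{Step 2: the matrix inequalities.} Since $F$ is Hurwitz, \eqref{eq:Lyap} has a solution. For any solution $P$ and any $z\in S$,
\begin{equation}\label{eq:forms}
\ip{z}{G_{\dn}z}-\mu\tau\ip{z}{Fz}=1+\mu\ip{z}{(G_0-\tau F)z}.
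\end{equation}
The minimum of the right-hand side over $S$ is $1+\mu\kappa$. If it is nonnegative, then $\ip{z}{G_{\dn}z}\ge\mu\tau\ip{z}{Fz}>0$, which proves 2). For an admissible pair the left-hand side equals $\ip{z}{G_{\dn}z}(1+\mu\tau\gamma(z))$. Hence $\mu\ge-1/\kappa$ is equivalent to $|\mu|\tau\gamma_{\max}\le1$.

\medskip
\emph{Step 3: the closed loop.} Fix an admissible pair and write $x=\dn(s)z$ as in Lemma \ref{lem:polar}. Then $u(x)=K_0x+e^{(1+\mu)s}(K-K_0)z$. This proves 3), because $(s,z)$ is smooth in $x\neq 0$, $z$ is bounded, and $s\to-\infty$ as $x\to0$.

Put $A_0=A+BK_0$. From $K_0G_0=Y_0+K_0$ and \eqref{eq:G0} we get
\[
A_0G_0=G_0A+A+BK_0=(G_0+I_n)A_0 .
\]
Thus $A_0G_{\dn}=(G_{\dn}+\mu I_n)A_0$ and $G_{\dn}B=B$. By the exponential series, $A_0\dn(s)=e^{\mu s}\dn(s)A_0$ and $\dn(s)B=e^sB$. The field $f(x)=Ax+Bu(x)$ is therefore
\begin{equation}\label{eq:extension}
f(\dn(s)z)=A_0\dn(s)z+e^{(1+\mu)s}B(K-K_0)z=e^{\mu s}\dn(s)Fz,\qquad z\in S.
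\end{equation}
In particular, it is $\dn$-homogeneous of degree $\mu$.

Away from the origin, \eqref{eq:extension} turns $\dot x=f(x)$ into $\dot z+\dot s\,G_{\dn}z=e^{\mu s}Fz$. Since $\ip{z}{\dot z}=0$, the inner product with $z$ gives $\dot s=-e^{\mu s}\gamma(z)$. In terms of $r=e^{-\mu s}=\|x\|_{\dn}^{-\mu}$, the system is
\begin{equation}\label{eq:polar}
\dot r=\mu\gamma(z),\qquad r\dot z=\big(F+\gamma(z)G_{\dn}\big)z.
\end{equation}

\medskip
\emph{Step 4: the radial equation.} While $x\ne0$, we have $\dot r\le-|\mu|\gamma_{\min}$. So the origin is Lyapunov stable and no solution can leave it. For $x(0)\ne0$, the maximal solution in $\R^n\setminus\{0\}$ is bounded and is defined on an interval $[0,T)$ with $T\le r(0)/(|\mu|\gamma_{\min})$. It must leave every compact subset of $\R^n\setminus\{0\}$, so it tends to $0$ as $t\to T$, and it continues as the zero solution. For $\mu=-1$, zero is a Filippov solution: $f$ is odd and locally bounded, so its Filippov set at $0$ is nonempty, convex and symmetric. This proves 4).

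\medskip
\emph{Step 5: the angular equation.} By Step 4, $\Omega$ is positively invariant exactly when $w=Hz$ stays nonnegative on $[0,T)$ for every nonzero solution with $w(0)\ge0$. By \eqref{eq:polar},
\[
r\dot w=g(w),\qquad\text{where}\quad g(Hy)=H\big(F+\gamma(y)G_{\dn}\big)y\quad(y\ne0),\qquad g(0)=0.
\]
The map $g$ is continuous, positively homogeneous of degree one and smooth off the origin. Its Jacobian is therefore bounded, so $g$ has a global Lipschitz constant $L$. Since $h_i^{\top}G_{\dn}y=\mu h_i^{\top}G_0y$ on $\C_i$, condition \eqref{eq:face} says that $g_i(v)\ge0$ whenever $v\ge0$ and $v_i=0$.

If \eqref{eq:face} fails at some $z\in\C_i\cap S$, then the solution starting at $z$ has $w_i(0)=0$ and $\dot w_i(0)<0$, so it leaves $\Omega$. If \eqref{eq:face} holds, then $(w^-)^{\top}g(w^+)\ge0$, because $w_i^->0$ forces $w_i^+=0$. Consequently
\[
\frac r2\,\frac{d}{dt}|w^-|^2=-(w^-)^{\top}g(w)\le(w^-)^{\top}\big(g(w^+)-g(w)\big)\le L|w^-|^2 .
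\]
By Gronwall's lemma on compact subintervals of $[0,T)$, $w^-(0)=0$ implies $w^-\equiv0$. This proves the criterion.

Finally, let $z\in\C_i\cap S$. Then $h_i^{\top}Fz\ge0$, since $h_i^{\top}e^{tF}z$ vanishes at $t=0$ and is nonnegative for $t\geq0$. Also $h_i^{\top}(\tau F-G_0)z\ge0$ by \eqref{eq:Metzler}. If $|\mu|\tau\gamma_{\max}\le1$, both coefficients in
\begin{equation}\label{eq:split}
F+\mu\gamma(z)G_0=\big(1-|\mu|\tau\gamma(z)\big)F+|\mu|\gamma(z)\,(\tau F-G_0)
\end{equation}
are nonnegative, and \eqref{eq:face} follows. This proves 5).
\end{proof}

Items 1)--4) contain the first four assertions of \cite[Theorem 5.1]{PK2}. The fifth assertion there claims invariance under the condition $|\mu|\tau\le1$. The last step of its proof concludes from this condition that $H(F+\mu\gamma(z)G_0)H^{-1}$ is Metzler, which overlooks the factor $\gamma(z)$ visible in \eqref{eq:split}. The next two remarks describe how the printed interval can still be used.

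\begin{remark}
If $\gamma_{\max}\le1$, the printed assertion follows from 5). If $-HG_0H^{-1}$ is Metzler, both terms in \eqref{eq:face} are nonnegative, so $\Omega$ is positively invariant for \emph{every} admissible pair. The design of \cite{PK1} and the numerical example of \cite{PK2} are of the latter kind, and the correction does not affect them.
\end{remark}

\begin{remark}
For arbitrary data satisfying Assumption \ref{as}, the printed interval is restored by normalizing the generator differently. Fix a solution $P$ of \eqref{eq:Lyap} and put $\nu=\max\{1,\kappa/\tau\}$. If $\mu\in[-1,0)\cap[-1/\tau,0)$, then $\mu/\nu\in[-1,0)\cap[-1/\kappa,0)$. Theorem \ref{thm:main} with the degree $\mu/\nu$ thus gives a finite-time stabilizer whose cone is invariant. The substitution $s\mapsto\nu s$ shows that this closed loop has degree $\mu$ with respect to the dilation generated by $\nu I_n+\mu G_0$.
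\end{remark}

\section{Counterexample}\label{sec:example}

Let $c\ge2$ and $a=c^2+c$. Consider the double integrator with
\begin{equation}\label{eq:data}
\begin{gathered}
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
K=\begin{pmatrix}-a^2&-2a\end{pmatrix},\qquad
H=\begin{pmatrix}-c^2&-1\\a&1\end{pmatrix},\\
G_0=\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad Y_0=0,\qquad \tau=1 .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:example}
The data \eqref{eq:data} satisfy Assumption \ref{as}, and every $\mu\in[-1,0)$ belongs to an admissible pair. For every admissible pair $(\mu,P)$, the cone $\Omega$ is positively invariant for \eqref{eq:plant}, \eqref{eq:u} if and only if $\mu\ge-1/(c^2-1)$.
\end{proposition}

\begin{proof}
The pair $\{A,B\}$ is controllable, $F$ has the double eigenvalue $-a$, and \eqref{eq:G0} holds because $AG_0=0$, $G_0A=-A$ and $G_0B=0$. The faces $\C_1$ and $\C_2$ are the rays through $v_1=(1,-c^2)^{\top}$ and $v_2=(1,-a)^{\top}$, and $H^{-1}$ has the columns $v_2/c$, $v_1/c$. We find
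\[
HFH^{-1}=\begin{pmatrix}-a&c\\0&-a\end{pmatrix},\qquad
-HG_0H^{-1}=\begin{pmatrix}-c&-c\\c+1&c+1\end{pmatrix}.
\]
The first matrix has an entrywise nonnegative exponential for $t\ge0$, so $\C$ is positively invariant for $\dot x=Fx$. The sum of the two matrices is Metzler, which is \eqref{eq:Metzler}. The choice $P=\left(\begin{smallmatrix}a^2+2a&1\\1&1\end{smallmatrix}\right)\succ0$ is admissible with every $\mu\in[-1,0)$, since $a\ge6$ and
\[
PF+F^{\top}P=\begin{pmatrix}-2a^2&0\\0&2-4a\end{pmatrix},\qquad
PG_{\dn}+G_{\dn}^{\top}P=\begin{pmatrix}2(1-\mu)(a^2+2a)&2-\mu\\2-\mu&2\end{pmatrix}.
\]

Now let $(\mu,P)$ be any admissible pair. On the two faces,
\[
h_2^{\top}\big(F+\mu\gamma(v_2)G_0\big)v_2=a|\mu|\gamma(v_2)>0,\qquad
h_1^{\top}\big(F+\mu\gamma(v_1)G_0\big)v_1=c^2\big(1+\mu\gamma(v_1)\big).
\]
Moreover, $(G_0-F)v_1=(c^2-1)v_1$. By \eqref{eq:forms} at $z=v_1/\|v_1\|$, the number $1+\mu\gamma(v_1)$ has the same sign as $1+\mu(c^2-1)$, whatever $P$ is. The criterion \eqref{eq:face} completes the proof.
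\end{proof}

Since $\tau=1$, the printed interval is all of $[-1,0)$. For $c=2$, however, invariance fails for each $\mu<-1/3$ and each admissible $P$. As $c\to\infty$, the true interval shrinks to zero while $\tau$ stays equal to $1$.

\section{Conclusions}

Under the hypotheses of \cite[Theorem 5.1]{PK2}, the analysis of the upgraded stabilizer reduces to the two equations \eqref{eq:polar}. The first gives the settling time and the second gives the exact condition for invariance of the homogeneous cone. They also lead to a direct tuning rule: take any Lyapunov matrix $P$ of the linear closed loop, compute $\kappa$ from \eqref{eq:kappa}, and select $\mu\in[-1,0)\cap[-1/\kappa,0)$. No further matrix inequality has to be checked.

\begin{thebibliography}{10}

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein.
Geometric homogeneity with applications to finite-time stability.
\emph{Mathematics of Control, Signals and Systems}, 17:101--127, 2005.

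\bibitem{FR}
L.~Farina and S.~Rinaldi.
\emph{Positive Linear Systems: Theory and Applications}.
Wiley, 2000.

\bibitem{F}
A.~F. Filippov.
\emph{Differential Equations with Discontinuous Right-hand Sides}.
Kluwer, 1988.

\bibitem{KB}
M.~Krstic and M.~Bement.
Nonovershooting control of strict-feedback nonlinear systems.
\emph{IEEE Transactions on Automatic Control}, 51(12):1938--1943, 2006.

\bibitem{LPE}
M.~Labbadi, A.~Polyakov, and D.~Efimov.
Accelerated stabilization of switched linear MIMO systems using generalized homogeneity.
arXiv:2602.08903, 2026.

\bibitem{NEPPF}
A.~Nekhoroshikh, D.~Efimov, A.~Polyakov, W.~Perruquetti, and I.~Furtat.
Finite-time stabilization under state constraints.
In \emph{Conference on Decision and Control}, pages 4682--4687, 2021.

\bibitem{P}
A.~Polyakov.
Sliding mode control design using canonical homogeneous norm.
\emph{International Journal of Robust and Nonlinear Control}, 29(3):682--701, 2019.

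\bibitem{PK1}
A.~Polyakov and M.~Krstic.
Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback.
\emph{IEEE Transactions on Automatic Control}, 68:6434--6449, 2023. Equation numbers as in arXiv:2202.07717.

\bibitem{PK2}
A.~Polyakov and M.~Krstic.
Homogeneous control systems on cones and nonovershooting finite-time stabilizers.
arXiv:2305.08951, 2023.

\bibitem{ZPEP}
K.~Zimenko, A.~Polyakov, D.~Efimov, and W.~Perruquetti.
Robust feedback stabilization of linear MIMO systems using generalized homogenization.
\emph{IEEE Transactions on Automatic Control}, 2020.

\end{thebibliography}

\end{document}
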